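# The Price of Context: Under LWE, No Efficient Expert Advice Is Much Cheaper Than Annotation

Claude

*Autonomous unpublished manuscript*

## Abstract

When different features are reliable in different contexts, a learner faces a chicken-and-egg problem: it needs the context to learn the predictors, and the predictors to learn the context. Ghosal et al. (2023) proposed breaking this cycle with feature annotations. We ask whether supervision is necessary, and whether some other kind would be much cheaper.

We study two contexts in dimension $d$. The context rule and both predictors are linear with margin $d^{-1/2}$. One context has a small constant rate of label noise and the other has none. Every subpopulation has mass at least $d^{-\alpha}$, for any fixed $\alpha\in(0,1)$. In this model, gradient descent on $O(d^{1+2\alpha})$ one-bit annotations attains near-optimal worst-group error. Our main result assumes that Learning with Errors (LWE) is hard for polynomial-size circuits. It shows that every efficient learner stays at chance on some group of some instance, even with any polynomial number of labels and **any $d^{1-\alpha}$ bits of interactive advice** from an efficient expert who knows the true model. In contrast, no advice is needed if the context cue is independent of the other features and the label given the context.

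## 1 Introduction

A braking car in the next lane is useful evidence at a crosswalk and a distraction elsewhere. Ghosal, Setlur, Brown, Dragan and Raghunathan [1] call this phenomenon *contextual reliability*. Their method, Explicit Non-spurious feature Prediction (ENP), asks an expert to mark the reliable features of some training examples. It learns to predict these marks, and then predicts the label from the marked features.

Their case for ENP rests partly on an informal argument. An end-to-end learner can recognize a context only by noticing which features work in it, yet it can learn how those features work only after recognizing the context. Their analysis compares ENP with four particular baselines, which leaves two basic questions open. Could a better end-to-end algorithm do without the expert? If not, could a better interface obtain the same benefit from far less expert effort?

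The second question is harder because it ranges over interfaces that nobody has designed yet. An expert might label groups, criticize saliency maps, choose among models, point to informative examples, or supply part of the weight vector. A lower bound for one annotation format says nothing about the others.

We answer both questions for a linear model with two contexts, unequal noise rates and possibly rare subpopulations. The learner may ask arbitrary yes/no questions of an efficient expert who knows the distribution and sees all the data. Under LWE, we obtain the following worst-case picture. Here $\eta>0$ is the optimal worst-group error, and $\alpha,\varepsilon>0$ are arbitrarily small constants.

| Learner | Labeled examples | Bits from the expert | Worst-group error |
|---|---|---|---|
| Unbounded computation | $O(d^{1+2\alpha})$ | none | $\le\eta+\varepsilon$ |
| ENP by gradient descent | $O(d^{1+2\alpha})$ | $O(d^{1+2\alpha})$ | $\le\eta+\varepsilon$ |
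| Any efficient learner | any polynomial | any $d^{1-\alpha}$ | $\ge 1/2-\varepsilon$ |

The whole model can be written down in $O(d\log d)$ bits. An efficient learner must therefore be told nearly as much as it would take to dictate the model, although its labels already determine a near-optimal predictor. Plain annotation meets this requirement up to a factor $d^{O(\alpha)}$.

We also examine two ingredients of the hard instances. If the cue is conditionally independent of the rest of the example, an efficient learner needs no advice. If the labels are noiseless, we show that either nearly $d$ annotations are needed or polynomial-size circuits need none.

## 2 Related Works

**Intermediate supervision.** Feature annotations are a form of privileged information [2]. Intermediate supervision is known to make some hard problems tractable, notably in chain-of-thought learning [3, 4]. Those results concern specified kinds of supervision. We bound the amount needed over all kinds that an efficient expert can provide. Gated mixtures of experts can be learned without supervision under distributional assumptions such as Gaussian inputs [5].

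**Hardness for halfspaces.** The cryptographic lower bounds for intersections of halfspaces in [6, 7, 8] need a growing number of halfspaces to rule out polynomial time. For a constant number, the recent general algorithm of [9] takes time $2^{\tilde O(\sqrt d)}$. With an inverse-polynomial margin, intersections can be learned in quasi-polynomial time [10].

The closest constructions to ours concern label noise. Diakonikolas and Kane [11] use mixtures of hidden discrete Gaussians with varying spacing. Diakonikolas, Kane, Manurangsi and Ren [12] generate such mixtures from LWE by rejection sampling; see also [13, 14]. In the statistical query construction of Nasser and Tiegel [15], labels are informative only near the origin of a hidden direction. We use all of these ideas. A related statistical query bound holds for noisy linear classification with three labels [16]. Our instances have exactly two linear contexts, an exact noise rate in each, and margins throughout, and they remain hard under advice.

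**Other tools.** The geometric core of our construction is Minsky and Papert's argument that no polynomial sign-represents a quadrant [17], made quantitative in [18, 19]. Our treatment of advice adapts techniques from leakage-resilient cryptography: lossy LWE samples [20], hash proof arguments [21], and many independent keys [22]. The positive results use the noisy perceptron [23], online gradient descent [24], co-training [25] and unbiased loss correction [26]. The argument for noiseless labels is in the spirit of Ko's theorem that P-selective sets have small circuits [27].

## 3 The Setting of Learning with an Expert

**Data.** An input is $x=(x_1,x_2,x_3,b)$. The features $x_1,x_2$ and the cue $x_3$ lie in the unit ball of $\mathbb R^d$. The bit $b\in\{\pm1\}$ is a visible attribute, such as an image background. There are unknown unit vectors $g,w_1,w_2$, and a known constant $\eta\in(0,1/2)$, with the following properties.

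- The context is $c_2$ if $g\cdot x_3>0$, and $c_1$ otherwise.
- In context $c_i$ the reliable feature is $x_i$, and the optimal prediction is $f^\star(x)=\operatorname{sign}(w_i\cdot x_i)$.
- Given $x$, the label $y$ is $f^\star(x)$, flipped with probability $\eta$ in $c_1$ and never in $c_2$.
- We always have $|g\cdot x_3|\ge d^{-1/2}$, and in context $c_i$ we have $|w_i\cdot x_i|\ge d^{-1/2}$.

A feature annotation says which of $x_1,x_2$ is reliable, so it is one bit.

**Reliable performance.** Each context has two subpopulations, according to whether $b=f^\star(x)$. This gives four groups. Following [1], we measure
$$\operatorname{ConErr}(h)=\max_{\text{groups }\mathcal G}\Pr[h(x)\ne y\mid x\in\mathcal G].$$
The optimum is $\eta$, attained by $f^\star$. Let $\mathcal P_{d,\alpha}$ be the set of all such distributions in which every group has mass at least $d^{-\alpha}$.

**Learners and experts.** A *learner of size $d^t$* is a randomized circuit of that size. It reads independent labeled examples, asks adaptive yes/no questions, and outputs a circuit $h$.

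An *expert of size $d^t$* assigns to each distribution $P$ a randomized circuit $E_P$ of that size, which answers the questions. The circuit may depend on $P$ in any way, computable or not. It sees the learner's examples, coins and questions. Only the number of answers is charged.

**The hardness assumption.** We use decisional LWE with polynomial modulus.

**Assumption 3.1 (LWE).** Fix any constant $K\ge1$, and let $q$ be the least prime above $\ell^{K+1}$. Let $C$ be a uniform matrix over $\mathbb Z_q$ with $\ell$ columns and polynomially many rows. Let $v\in\mathbb Z_q^\ell$ be uniform and $\xi\sim N(0,\ell^{-2K}I)$. Then polynomial-size circuits distinguish $(C,\ Cv/q+\xi \bmod 1)$ from $(C,\text{uniform})$ with advantage at most $\ell^{-\omega(1)}$.

This follows from the non-uniform quantum hardness of approximating worst-case lattice problems within polynomial factors [28].

## 4 How Much Context Information Is Needed?

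Throughout, $\eta,\varepsilon\in(0,1/2)$ and $\alpha\in(0,1)$ are constants. All proofs are in the appendix.

**Either annotations or unbounded computation suffice.** The upper bounds use standard tools. Our version of ENP trains the context rule and the two masked predictors on the annotated examples.

**Proposition 4.1 (upper bounds).** *Each of the following achieves $\mathbb E\operatorname{ConErr}(h)\le\eta+\varepsilon$ on every $P\in\mathcal P_{d,\alpha}$:*

1. *ENP, trained by one pass of projected stochastic gradient descent on $O(d^{1+2\alpha})$ annotated examples;*
2. *exact empirical risk minimization over $(g,w_1,w_2)$, on $O(d^{1+2\alpha})$ examples without annotations.*

**No efficient expert can do much better than annotate.** This is our main result.

**Theorem 4.2 (the price of context).** *Suppose Assumption 3.1 holds. Fix any constant $t$, and any learner and expert of size $d^t$ such that the learner asks at most $d^{1-\alpha}$ questions. For every sufficiently large $d$, there is a $P\in\mathcal P_{d,\alpha}$ on which*
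$$\mathbb E\operatorname{ConErr}(h)\ge\tfrac12-\varepsilon .$$
*This holds even if the maximum defining $\operatorname{ConErr}$ is restricted to the two groups of the noiseless context $c_2$.*

With no questions, the theorem covers every polynomial-time end-to-end method, whatever its architecture or optimizer. This includes group DRO on the visible groups $(b,y)$. It also includes uncertainty-based selection from a pool, since our learner may read every label in the pool.

With questions, it covers context labels, feature annotations and any other efficient feedback within the budget. It also addresses the test-time interventions suggested in [1]. Earlier deployment inputs count as training data, and earlier interventions count as answers. Revealing the context of the current test input does not help either. The bound concerns only $c_2$, so that extra input to the predictor can be fixed to $c_2$.

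**Why the theorem holds.** The proof has three steps.

First, we encode a point $m\in\mathbb R^2$ in an LWE sample. With small probability, two secret linear forms read $m$ accurately. Otherwise they read $m$ plus Gaussian noise that is much larger than $m$.

Second, we choose the laws of $m$ for the two labels to have many equal moments. The large noise then erases the label to any desired polynomial accuracy, while the margin stays a fixed polynomial. We can arrange that the accurately read points follow two linear rules separated by a linear gate. The erased points supply exactly the label noise of $c_1$.

Third, we combine $d^{1-O(\alpha)}$ copies with independent secrets. Advice could mix all the secrets, so we cannot simply look for a copy that the expert has not mentioned. Instead we replace the training data with data that leave most of each secret undetermined. Even the expert cannot detect this change. After it, an entropy argument shows that short advice leaves a typical secret unknown.

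## 5 Analysing the Role of the Assumptions

**An independent cue removes the need for an expert.** In our hard instances, the cue and the features are dependent within each context. In the Gaussian example of [1], they are conditionally independent. In our model this distinction is decisive.

**Theorem 5.1 (independent cues).** *There is a polynomial-time learner that asks no questions and achieves $\mathbb E\operatorname{ConErr}(h)\le\eta+\varepsilon$ on every $P\in\mathcal P_{d,\alpha}$ in which $x_3$ is independent of $(x_1,x_2,y)$ given the context.*

**Without noise, annotation is all or nothing.** Our reduction needs unequal noise rates, and we do not prove hardness for $\eta=0$. We can still rule out an intermediate annotation budget, with no cryptographic assumption. Let $\mathcal N_d$ be the model of Section 3 with $\eta=0$ and no condition on group masses.

**Theorem 5.2 (removing annotations).** *Suppose a polynomial-size learner has expected classification error at most $\varepsilon$ on every $P\in\mathcal N_d$, using annotations of at most $d^{1-\alpha}$ adaptively chosen training examples. Then some polynomial-size learner has expected classification error at most $3\varepsilon$ on every $P\in\mathcal N_d$, using no annotations.*

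The class $\mathcal N_d$ contains intersections of two halfspaces with margin $d^{-1/2}$: take $x_2=x_3$ and make $x_1$ constant. So for $\varepsilon<1/6$, such a learner would give polynomial-size circuits that weakly learn these intersections under every distribution. To our knowledge, no such circuits are known.

## 6 Conclusion

Under LWE, the chicken-and-egg problem of contextual reliability is a real computational obstacle. It arises with two linear contexts, inverse-polynomial margins and unequal noise rates. In this model, feature annotation is optimal up to a factor $d^{O(\alpha)}$ among all forms of efficient expert advice.

The lower bound is a worst-case statement, and it uses a rare context whose cue depends on the features. Whether it extends to balanced contexts, or to noiseless labels, remains open.

## Appendix Outline

Appendix A constructs the hard distributions. Appendix B proves the statements of Sections 4 and 5.

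We write real numbers exactly, with the usual understanding that circuits use polynomially many bits. This changes the sampling laws below by exponentially small amounts. The hard distributions have slack in their norms and margins, so rounding their features keeps them in $\mathcal P_{d,\alpha}$. Implicit constants may depend on $\eta,\alpha,\varepsilon,t$ and on the constant $r$ below.

## A The hard distributions

### A.1 Two laws with equal moments

**Lemma A.1 (a quadrant with hidden moments).** *For every integer $r\ge1$ there are finitely supported probability measures $\mu_+,\mu_-$ on the open unit disk, avoiding both axes, such that:*

1. *$\mu_+$ is supported in the positive quadrant and $\mu_-$ outside it;*
2. *their moments of total degree at most $r$ agree;*
3. *$\theta:=\mu_-\{m_1<0\}$ satisfies $0<\theta\le\varepsilon$.*

*Proof.* For $m$ in the disk and off the axes, let $\chi(m)=1$ in the positive quadrant and $\chi(m)=-1$ elsewhere. Define the functional $L_m(F)=\chi(m)F(m)$ on polynomials of degree at most $r$.

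We claim that the convex cone generated by the $L_m$ is the whole dual space. Otherwise it lies in a closed halfspace, so some nonzero polynomial $F$ has $\chi F\ge0$ at all these points. Write $F=m_2^aF_0$ with $F_0(\cdot,0)\not\equiv0$. Near a point $(u,0)$ with $0<u<1$ and $F_0(u,0)\ne0$, the polynomial $F$ must change sign, so $a$ is odd. Then $F$ also changes sign near a point $(u,0)$ with $-1<u<0$ and $F_0(u,0)\ne0$. This contradicts $F\le0$ there.

Now express each vector of a fixed basis, and its negative, as a finite nonnegative combination of the $L_m$. This shows that every functional of norm $O(u)$ is such a combination with total weight $O(u)$. Apply this to $-L_{(u,u)}-L_{(u,-u)}$, which has norm $O(u)$ as $u\downarrow0$. We obtain a vanishing nonnegative combination with unit weights at $(u,\pm u)$ and additional weight $O(u)$.

Split this combination according to $\chi$. Testing on $F=1$ shows that the two parts have equal mass. Normalizing them gives items 1 and 2, and $\theta\le\varepsilon$ for small $u$. If $\theta$ were zero, $m_2$ would have positive mean under $\mu_+$ and negative mean under $\mu_-$, contradicting item 2. ∎

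**Lemma A.2 (noise erases the difference).** *Let $\nu_\pm$ be probability measures on the disk of radius $R$ with equal moments up to degree $r$. For $\sigma\ge R$,*
$$\|(\nu_+-\nu_-)*N(0,\sigma^2I_2)\|_1\le3(R/\sigma)^{r+1}.$$

*Proof.* Consider the likelihood ratios of $N(m,\sigma^2I)$ and $N(m',\sigma^2I)$ to $N(0,\sigma^2I)$. Their inner product under $N(0,\sigma^2I)$ is $\exp(m\cdot m'/\sigma^2)$. By Cauchy–Schwarz, the square of the left side is at most
$$\sum_{l\ge0}\frac1{l!}\iint\Big(\frac{m\cdot m'}{\sigma^2}\Big)^l\,d(\nu_+-\nu_-)(m)\,d(\nu_+-\nu_-)(m').$$
The terms with $l\le r$ vanish. Each other term is at most $4(R/\sigma)^{2l}/l!$, and these sum to at most $9(R/\sigma)^{2r+2}$. ∎

**Labels and messages.** Let $n$ be large, $R=n^{-3}$ and $\beta=n^{-4}$. From now on, $\mu_\pm$ denote the measures of Lemma A.1 with their supports scaled by $R$. Let $\mu_0$ be the restriction of $\mu_-$ to $\{m_1<0\}$, and put
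$$\lambda=\frac{\eta^2}{1-2\eta},\qquad Z=1+\lambda\theta,\qquad \nu_\pm=\frac{\mu_\pm+\lambda\mu_0}{Z}.$$
The moments of $\nu_\pm$ agree up to degree $r$. Draw a sign $y_0$ with probabilities $\pi_+=1-\eta$ and $\pi_-=\eta$, and then a message $m\sim\nu_{y_0}$. By construction,
$$m_1>0\ \Rightarrow\ y_0=\operatorname{sign}(m_2),\qquad m_1<0\ \Rightarrow\ \Pr[y_0=1\mid m]=\frac{(1-\eta)\lambda}{(1-\eta)\lambda+\eta(1+\lambda)}=\eta. \tag{1}$$

### A.2 Encoding a message

A *secret* is a vector $s=(s',1)$ with $s'\in\{\pm1\}^{n-1}$. A *base sample* for $s$ is a matrix $U\in(\mathbb R/\mathbb Z)^{n\times2}$. Its first $n-1$ rows are uniform, and its last row is chosen so that $U^\top s\equiv e \pmod 1$, where $e\sim N(0,\beta^2I_2)$. Writing $\varphi_\beta$ for the density of $e$, the density of $U$ is
$$\sum_{j\in\mathbb Z^2}\varphi_\beta(U^\top s-j).$$

Let $\varphi$ be the density of an $n\times2$ matrix with independent $N(0,n)$ entries. A **trial** on $U$ proceeds as follows, without using $s$.

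1. Draw $(y_0,m)$ as above, and a $2\times2$ standard Gaussian matrix $G$. Reject if $\|G\|_{\rm op}>n$. Put $\Lambda=(1+1/n)I+G/n^2$.
2. Add $(\Lambda^{-\top}m)^\top$ to the last row of $U$. Choose a real matrix $Y$ congruent to the result modulo 1, giving each such $Y$ probability $\varphi(Y)/2$. Reject with the remaining probability.
3. Put $X=Y\Lambda$. Accept $(y_0,X)$ with probability $\exp(-4)(\det\Lambda)^{n-1}\varphi(X)/\varphi(Y)$.

By Poisson summation, $\varphi$ sums to $1+o(1)$ on every coset of $\mathbb Z^{n\times2}$. So step 2 is valid, and it can be sampled coordinate by coordinate. The singular values of $\Lambda$ lie in $[1,1+2/n]$. Hence $\varphi(X)\le\varphi(Y)$ and $(\det\Lambda)^{n-1}\le\exp(4)$, so step 3 is valid. Write $z=X^\top s\in\mathbb R^2$.

**Lemma A.3 (delivered or erased).** *If $U$ is uniform, the acceptance decision and $X$ are jointly independent of $y_0$. If $U$ is a base sample for $s$, the trial accepts with probability $A=\Theta(1)$. Its accepted output is then within total variation $O(n^{-r-1})$ of a law*
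$$Q^s(y_0,\cdot)=\pi_{y_0}\Big(Q_\emptyset+\sum_m\nu_{y_0}(m)\,Q_m\Big),$$
*where $Q_\emptyset$ and the $Q_m$ are measures on $\{\|X\|_F^2\le5n^2\}$ such that:*

- *(erased) $Q_\emptyset$ is supported on $\|z\|\ge1/2$;*
- *(delivered) $Q_m$ is supported on $\|z-m\|\le2n^{-7/2}$ and has mass $(1+o(1))p$, where $p=\Theta(n^{-2})$ is the same for all $m$.*

*Neither $A$ nor these masses depend on $s$.*

*Proof.* The trial uses $m$ only to translate $U$, which proves the first claim.

For a base sample, fix $m$ and an unrejected $G$. The subprobability density of $Y$ is
$$\tfrac12\varphi(Y)\sum_j\varphi_\beta(Y^\top s-\Lambda^{-\top}m-j).$$
The map $Y\mapsto X$ has Jacobian $(\det\Lambda)^n$. With $\kappa=\exp(-4)/2$, the accepted $X$ therefore has subprobability density
$$\kappa\,\varphi(X)\sum_j(\det\Lambda)^{-1}\varphi_\beta\big(\Lambda^{-\top}(z-m)-j\big).$$
The $j$th summand is the density at $z$ of $z^{(j)}:=\Lambda^\top(j+e)+m$.

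Let $X^\perp$ be the projection of the columns of $X$ orthogonally to $s$. Under $\varphi$, the vector $z$ is independent of $X^\perp$ and has the density $\omega$ of $N(0,n^2I_2)$. Thus in the accepted output, $X^\perp$ keeps its Gaussian law and is independent of $(y_0,z)$. Moreover, for every bounded $F$,
$$\mathbb E[F(y_0,z);\text{accept}]=\kappa\sum_{j\in\mathbb Z^2}\mathbb E\big[\omega(z^{(j)})F(y_0,z^{(j)});\ \|G\|_{\rm op}\le n\big]. \tag{2}$$

For each constant $a>0$, we have $\sum_j\omega(a(j+u))=a^{-2}+o(1)$ uniformly in $u\in\mathbb R^2$. The singular values of $\Lambda$ lie in $[1,2]$, so $\sum_j\omega(z^{(j)})\in[1/5,2]$. This gives $A=\Theta(1)$. We now modify the measure (2) in three steps.

*Small noise.* Discard the event $\|e\|>\beta\sqrt n$, which removes mass $\exp(-\Omega(n))$. On the remaining event, $\|z^{(0)}-m\|\le2n^{-7/2}$, and $\|z^{(j)}\|\ge\|j\|/2$ for all $j\ne0$.

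*Erasure.* For $j\ne0$, let $\rho_{\pm,j}$ be the subprobability law of $z^{(j)}$ given $y_0=\pm1$, restricted to the retained values of $e$ and $G$. Condition on a retained $e$, and temporarily ignore the restriction on $G$. Then
$$z^{(j)}=(1+1/n)(j+e)+m+N(0,\sigma^2I_2),\qquad \sigma=\frac{\|j+e\|}{n^2}\ge\frac1{2n^2},$$
where the Gaussian term is independent of $m$. Lemma A.2 gives
$$\|\rho_{+,j}-\rho_{-,j}\|_1\le3(2/n)^{r+1}+2\Pr[\|G\|_{\rm op}>n]=O(n^{-r-1}).$$
On both supports $\omega\le\omega(j/2)$, and $\sum_j\omega(j/2)=O(1)$. So replacing every $\rho_{-,j}$ by $\rho_{+,j}$ changes (2) by $O(n^{-r-1})$ in total variation.

*Bounded inputs.* Discard $\|X^\perp\|_F^2>4n^2$ and $\|z\|^2>n^3$. The first event has mass $\exp(-\Omega(n))$ by a chi-square tail bound. So does the second, because on it $\omega(z)\le\exp(-n/4)\,\omega(z/\sqrt2)$. What remains satisfies $\|X\|_F^2=\|X^\perp\|_F^2+\|z\|^2/n\le5n^2$.

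Finally, normalize. The terms $j\ne0$ give $Q_\emptyset$, and the term $j=0$ gives the $Q_m$. On the latter, $\omega(z)=(1+o(1))\omega(0)$, so we may take $p=\kappa\omega(0)/A=\Theta(n^{-2})$. None of these masses involves $s$. ∎

### A.3 The contextual model

Set $n=\lfloor d^{\alpha/20}\rfloor$ and $B=\lfloor d/n^{13}\rfloor$. Choose $B$ disjoint blocks of $n^2+n$ coordinates in $\mathbb R^d$.

For secrets $\mathbf s=(s_1,\dots,s_B)$, define $P_{\mathbf s}$ as follows. Draw a uniform block $i$, a pair $(y_0,X)\sim Q^{s_i}$, and an independent uniform sign $b$. With $X_1,X_2$ the columns of $X$, put
$$y=b\,y_0,\qquad x_1=\frac{b\,(1,XX^\top)}{6n^2},\qquad x_2=\frac{b\,X_2}{6n^2},\qquad x_3=\frac{(X_1,XX^\top)}{6n^2}. \tag{3}$$
Each vector is placed in block $i$ and is zero elsewhere.

**Lemma A.4 (membership).** *For large $d$, every $P_{\mathbf s}$ belongs to $\mathcal P_{d,\alpha}$.*

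*Proof.* All three vectors have norm less than 1. Within a block, consider
$$F_1=\|z\|^2-\tfrac18,\qquad F_2=z_2,\qquad F_3=z_1-4\|z\|^2.$$
Since $\|z\|^2=s^\top XX^\top s$, these are linear forms in $(1,XX^\top)$, $X_2$ and $(X_1,XX^\top)$ respectively. Their coefficient vectors have norm at most $5n$. Concatenate the coefficients over all blocks and normalize to obtain $w_1,w_2,g$.

Every message coordinate has magnitude $\Theta(R)$, and on delivered examples $\|z-m\|=o(R)$. Together with (1), this gives the following cases.

| Example | Values of the forms | Context | $f^\star$ | Flip rate |
|---|---|---|---|---|
| erased | $F_3\le-\frac12,\ F_1\ge\frac18$ | $c_1$ | $b$ | $\eta$ |
| delivered, $m_1<0$ | $F_3\le-\Omega(R),\ F_1\le-\frac1{16}$ | $c_1$ | $-b$ | $\eta$ |
| delivered, $m_1>0,\ m_2>0$ | $F_3\ge\Omega(R),\ F_2\ge\Omega(R)$ | $c_2$ | $b$ | $0$ |
| delivered, $m_1>0,\ m_2<0$ | $F_3\ge\Omega(R),\ F_2\le-\Omega(R)$ | $c_2$ | $-b$ | $0$ |

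The flip rates hold conditionally on $x$, because $Q_\emptyset$ and the $Q_m$ have disjoint supports and do not depend on $y_0$.

The four rows are exactly the four groups. Since $0<\theta<1$, each has mass $\Omega(n^{-2})\ge d^{-\alpha}$. The margins are $\Omega(R/(n^3\sqrt B))=\Omega(\sqrt{n/d})\ge d^{-1/2}$. ∎

## B Omitted proofs

### B.1 Proof for Theorem 4.2

We first show that success in $c_2$ produces a correlation that can be measured without knowing the context. Define
$$S(h)=\mathbb E_{P_{\mathbf s}}\big[h(x)\,(y-(1-2\eta)b)\big].$$

**Lemma B.1 (accuracy implies correlation).** *Let $\varepsilon_+$ and $\varepsilon_-$ be the errors of $h$ on the groups of $c_2$ with $f^\star=b$ and $f^\star=-b$. Uniformly in $h$ and $\mathbf s$,*
$$S(h)\ge\frac{4\eta(1-\eta)p}{Z}\,\big(1-\varepsilon_+-\varepsilon_--\theta-o(1)\big).$$

*Proof.* We have $S(h)=\mathbb E[b\,h(x)(y_0-(1-2\eta))]$. Erased examples contribute zero, because on them $y_0$ is independent of $x$ and has mean $1-2\eta$.

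Let $H(m)\in[-1,1]$ be the mean of $b\,h(x)$ over delivered examples with message $m$. Since $\nu_+-\nu_-=(\mu_+-\mu_-)/Z$,
$$S(h)=\frac{2\eta(1-\eta)p}{Z}\Big(\sum_m(\mu_+(m)-\mu_-(m))H(m)+o(1)\Big).$$
By the table in Lemma A.4,
$$\sum_m\mu_+(m)H(m)=1-2\varepsilon_++o(1),\qquad -\sum_{m_1>0}\mu_-(m)H(m)=(1-\theta)(1-2\varepsilon_-)+o(1).$$
The second quantity is at least $1-2\varepsilon_--\theta-o(1)$. The messages with $m_1<0$ contribute at least $-\theta$. Adding the three terms proves the lemma. ∎

*Proof of Theorem 4.2.* Choose an integer $r>20t/\alpha+3$, so that $d^tn^{-r-1}=o(n^{-2})$. Draw the $B$ secrets independently and uniformly, and run the learner with the expert $E_{P_{\mathbf s}}$. Pad the sequence of answers to a string $M$ of exactly $L=\lfloor d^{1-\alpha}\rfloor$ bits.

Suppose that, for infinitely many $d$, we have $\mathbb E\max(\varepsilon_+,\varepsilon_-)\le1/2-\varepsilon$. Since $\theta\le\varepsilon$, Lemma B.1 gives $\mathbb E\,S(h)=\Omega(n^{-2})$ for these $d$. We derive a contradiction.

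*Step 1: generate the data by trials.* For each training example, choose a uniform block and run $n$ trials on independent base samples for its secret. Apply (3) to the first accepted output, or use a fixed dummy example if all trials reject. By Lemma A.3, this changes the law of the training set by $O(d^tn^{-r-1})=o(n^{-2})$.

After training, choose a uniform block $I$ and run one *test trial* on a fresh base sample for $s_I$. If it accepts, form $(x,y)$ by (3) and put $\Psi=h(x)(y-(1-2\eta)b)$. Otherwise put $\Psi=0$. Then $|\Psi|\le2$ and
$$\mathbb E\Psi=A\,\mathbb E\,S(h)+o(n^{-2})=\Omega(n^{-2}). \tag{4}$$

*Step 2: remove information from the training data.* Let $\ell=\lfloor\sqrt n\rfloor$, let $K$ be a constant chosen below, and let $q$ be as in Assumption 3.1. For each block, draw a uniform $C_i\in\mathbb Z_q^{(n-1)\times\ell}$ and put $k_i=C_i^\top s_i'\bmod q$. Replace every column of every training base sample in block $i$ by
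$$(u',u_n)=\Big(\frac{C_iv}{q}+\xi,\ -\frac{k_i\cdot v}{q}+e_0\Big)\bmod1. \tag{5}$$
Here $v\in\mathbb Z_q^\ell$ is uniform, $\xi\sim N(0,\ell^{-2K}I)$ and $e_0\sim N(0,\beta^2)$, all fresh for each column. The expert circuit and the test trial are unchanged.

We claim that this changes $\mathbb E\Psi$ by $o(n^{-2})$. In (5),
$$u_n\equiv-s_i'\cdot u'+s_i'\cdot\xi+e_0 \pmod 1.$$
Deleting the term $s_i'\cdot\xi$ changes the law of a column by at most $\mathbb E|s_i'\cdot\xi|/\beta\le\ell^{-K}\sqrt n/\beta$. There are at most $2nd^t$ columns, so the total change is $o(n^{-2})$ for a large enough constant $K$.

After this deletion, each column is computed from $u'$, $s_i$ and fresh noise. Replace the vectors $u'$ by uniform vectors, one at a time. For fixed secrets, the whole experiment, including the expert, is a circuit of size $\operatorname{poly}(d)=\operatorname{poly}(\ell)$. Given $C_i$, it can sample all the other columns itself. By Assumption 3.1, each replacement therefore changes $\mathbb E\Psi$ by $\ell^{-\omega(1)}$. This bound is uniform over the secrets and the position of the replacement, since the worst choice can be hardwired.

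After all replacements we are back in Step 1. Hence (4) also holds for training data generated from (5). The rest of the proof concerns that experiment and uses no computational assumption.

*Step 3: the advice says little about a typical secret.* Let $V$ consist of all the $(C_i,k_i)$, the training data and the learner's coins. The hypothesis $h$ is a function of $(V,M)$.

The data (5) depend on the secrets only through the $k_i$. So, given $V$, the $s_i'$ are independent, and each is uniform on
$$\mathcal F_i=\{s'\in\{\pm1\}^{n-1}:C_i^\top s'\equiv k_i \bmod q\}.$$
This conditional independence gives the mutual information bound
$$\sum_i \mathrm I(s_i;M\mid V)\le \mathrm I(\mathbf s;M\mid V)\le L.$$

In the test trial, replace $s_I'$ by a fresh uniform element of $\mathcal F_I$. By Pinsker's and Jensen's inequalities, this changes the law of $(I,V,M,s_I)$ by at most $\sqrt{L/B}=O(n^{-7/2})$ in total variation.

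*Step 4: the test sample is now nearly uniform.* Given $(I,V,M)$, the test base sample has density
$$f(U)=\sum_{j\in\mathbb Z^2}\exp(-2\pi^2\beta^2\|j\|^2)\ \frac1{|\mathcal F_I|}\sum_{s'\in\mathcal F_I}\exp\big(2\pi\sqrt{-1}\,\langle sj^\top,U\rangle\big).$$
For $j\ne0$, the integer matrices $sj^\top$ are nonzero and distinct for distinct pairs $(s,j)$, because the last entry of $s$ is 1. Parseval's identity gives
$$\|f-1\|_2^2=\frac1{|\mathcal F_I|}\sum_{j\ne0}\exp(-4\pi^2\beta^2\|j\|^2)\le\frac{\beta^{-2}}{|\mathcal F_I|}.$$

There are at most $q^\ell$ values of $k_I$, so $\mathbb E[1/|\mathcal F_I|]\le q^\ell/2^{n-1}=2^{-\Omega(n)}$. We may therefore replace $U$ by an independent uniform matrix at a cost of $2^{-\Omega(n)}$ in total variation.

For uniform $U$, the first part of Lemma A.3 gives $\mathbb E\Psi=0$. Thus in the experiment of Step 2,
$$|\mathbb E\Psi|=O(n^{-7/2})+2^{-\Omega(n)},$$
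which contradicts (4).

For all large $d$, we conclude that $\mathbb E\max(\varepsilon_+,\varepsilon_-)>1/2-\varepsilon$ on average over $\mathbf s$, and hence for some $\mathbf s$. By Lemma A.4, this $P_{\mathbf s}$ lies in $\mathcal P_{d,\alpha}$. ∎

### B.2 Proof for Proposition 4.1

Write $\operatorname{ex}(h)=\Pr[h\ne y]-\Pr[f^\star\ne y]$. The noise model and the group masses give
$$(1-2\eta)\Pr[h\ne f^\star]\le\operatorname{ex}(h)\le\Pr[h\ne f^\star],\qquad \operatorname{ConErr}(h)\le\eta+d^\alpha\Pr[h\ne f^\star]. \tag{6}$$

**Lemma B.2 (noisy perceptron).** *Let $(v,y,W)$ be random, with $\|v\|\le1$ and $W\in\{0,1\}$, and let $w^\star$ be a unit vector. Suppose that on $W=1$ we have $|w^\star\cdot v|\ge d^{-1/2}$, and that, given $v$, the label $y$ equals $y^\star=\operatorname{sign}(w^\star\cdot v)$ flipped with probability $\eta'<1/2$. Put*
$$\Gamma(w)=\tfrac12W\big((1-2\eta')\operatorname{sign}(w\cdot v)-y\big)v.$$
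*Run $T$ steps of projected stochastic gradient descent on the unit ball, starting from 0 with step size $1/(D\sqrt T)$. Assume each update vector has norm at most $D$, and has conditional mean within $\Delta$ of $\mathbb E\,\Gamma(w)$ at the current iterate $w$. Then a uniformly chosen iterate $\hat w$ satisfies*
$$\mathbb E\Pr[W=1,\ \operatorname{sign}(\hat w\cdot v)\ne y^\star]\le\frac{\sqrt d\,(D/\sqrt T+2\Delta)}{1-2\eta'}.$$

*Proof.* Let $\mathcal E_w$ be the event that $W=1$ and $\operatorname{sign}(w\cdot v)\ne y^\star$. Then $\mathbb E\,\Gamma(w)=-(1-2\eta')\,\mathbb E[y^\star v;\mathcal E_w]$. On $\mathcal E_w$ we have $y^\star\, w\cdot v\le0$, so
$$\mathbb E\,\Gamma(w)\cdot(w-w^\star)\ge(1-2\eta')\,d^{-1/2}\Pr[\mathcal E_w].$$
Online gradient descent has linear regret at most $D\sqrt T$ against $w^\star$ [24]. The bias adds at most $2\Delta$ per step. Take expectations and divide by $T$. ∎

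*Proof of Proposition 4.1.* For item 1, apply Lemma B.2 three times with $D=1$ and $\Delta=0$. For the context rule, use $v=x_3$ and $W=1$, with the annotation as the label. For predictor $i$, use $v=x_i$ and $W=\mathbf 1[c=c_i]$.

The combined predictor satisfies $\mathbb E\Pr[h\ne f^\star]\le3\sqrt{d/T}/(1-2\eta)$. By (6), it suffices to take $T\ge9d^{1+2\alpha}/((1-2\eta)\varepsilon)^2$.

For item 2, a fixed Boolean combination of three halfspaces has VC dimension $O(d)$. Empirical risk minimization on $T$ examples therefore has expected excess risk $O(\sqrt{d/T})$. Apply (6) again. ∎

### B.3 Proof for Theorem 5.1

Let $p_0=d^{-\alpha}$ and $\delta=(1-2\eta)\varepsilon p_0^2/7$. By (6), it suffices to achieve $\mathbb E\operatorname{ex}(h)\le7\delta/p_0$. We build a polynomial-size list of candidates and choose among them by validation. Each stage uses fresh examples.

*Substitutes for annotations.* Call $x_3$ and $(x_1,x_2,y)$ the two views. Let $\psi\in[-1,1]$ be a function of one view, whose means $\psi_1,\psi_2$ in the two contexts differ by at least $\tau$. By conditional independence,
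$$\hat W=\frac{\psi-\psi_1}{\psi_2-\psi_1}$$
has mean $\mathbf 1[c=c_2]$ given the context and the other view.

This is an affine function of $\psi$ with coefficients at most $1/\tau$ in absolute value. We do not know these coefficients, so we enumerate them on a grid of mesh $\Delta/2$. One grid point gives a function uniformly within $\Delta$ of $\hat W$.

*The predictors.* We have $g\cdot(\mathbb E[x_3\mid c_2]-\mathbb E[x_3\mid c_1])\ge2d^{-1/2}$. Hence some coordinate of $x_3$ has context means that differ by at least $\tau=2/d$.

For every coordinate and grid point, run Lemma B.2 for both predictors, using $1-\hat W$ and $\hat W$ in the updates in place of the context indicators. Choose $T$ and $1/\Delta$ to be sufficiently large polynomials. For the correct coordinate and grid point, the outputs $h_1,h_2$ then satisfy $\mathbb E\Pr[c=c_i,\ h_i\ne f^\star]\le\delta^2$.

By Markov's inequality, both probabilities are at most $\delta$, except on an event of probability $2\delta$. Assume this from now on.

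*The context rule.* For every pair $(h_1,h_2)$ produced, take $\psi=y(h_2(x_2)-h_1(x_1))/2$ and $\tau=\delta$. For every grid point, learn a context rule by Lemma B.2, using $2\hat W-1$ in place of the annotation. Add all the resulting combined predictors to the list, together with $h_1$ alone.

Consider the correct pair. If $|\psi_2-\psi_1|\ge\delta$, one of the context rules has expected error at most $\delta$. Its combined predictor has expected excess risk at most $3\delta$.

Otherwise, observe that $\psi_i$ is the error of $h_1$ minus the error of $h_2$ in context $c_i$. Since $f^\star$ is optimal in $c_1$, we have $\Pr[c_1]\,\psi_1\le\delta$. Thus $\psi_2\le\delta/p_0+\delta$, and
$$\operatorname{ex}(h_1)\le2\delta+\Pr[c_2]\,\psi_2\le4\delta/p_0.$$

Validation on polynomially many labeled examples adds at most $\delta$ in expectation. Including the exceptional event, the total is at most $4\delta/p_0+\delta+2\delta\le7\delta/p_0$. ∎

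### B.4 Proof for Theorem 5.2

To learn in dimension $n$, put $B=\lceil(n/\varepsilon)^{1/\alpha}\rceil$ and $d=nB$, so that $d^{1-\alpha}/B\le\varepsilon$. Placing any $B$ members of $\mathcal N_n$ in disjoint coordinate blocks and mixing them uniformly gives a member of $\mathcal N_d$. Indeed, concatenating and normalizing their weight vectors leaves margin $(nB)^{-1/2}$.

A *strategy* consists of a block index $i$ and, for each other block, a list of annotated examples as long as the given learner's training set. A strategy yields a learner that needs no annotations:

1. Place the real examples in block $i$, and simulate the mixture using the stored lists.
2. Run the given learner, answering its requests from the stored annotations.
3. If it requests an annotation in block $i$, output a constant predictor. Otherwise output its hypothesis restricted to block $i$.

Fix any finitely supported prior on $\mathcal N_n$ for the real distribution. Choose $i$ uniformly, and generate the stored lists from $B-1$ independent draws from the same prior. The simulated mixture is then independent of $i$.

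In a run where every request is answered, block $i$ therefore receives a request with probability at most $d^{1-\alpha}/B\le\varepsilon$. The expected error on block $i$ is also at most $\varepsilon$. Our simulation agrees with this run unless block $i$ receives a request. So against every prior, some strategy has expected error at most $2\varepsilon$.

At fixed precision there are finitely many strategies. By the minimax theorem, one distribution over strategies has expected error at most $2\varepsilon$ on every $P\in\mathcal N_n$.

It remains to make this distribution small. There are only $2^{\operatorname{poly}(n)}$ pairs consisting of a training set and a labeled test example. By Hoeffding's inequality and a union bound, some uniform mixture of polynomially many strategies matches the error probability on every such pair to within $\varepsilon$. Hardwiring these strategies gives a polynomial-size learner with expected error at most $3\varepsilon$. ∎
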